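# A Tight Width–Growth Trade-off for Learning to Add and Multiply Exactly with Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Back de Luca, Giapitzakis and Fountoulakis showed that an ensemble of $O(\ell^2)$ infinitely wide ReLU networks, trained on $O(\ell)$ instruction templates, permutes, adds and multiplies $\ell$-bit numbers without error. How many neurons does this take? Let $M$ be the total number of first-layer neurons, and let $\rho\ge1$ bound the factor by which training enlarges their root-mean-square weight. We prove that exact execution requires $M\rho^2=\Omega(\ell^2)$. More generally, erring on at most an $e^{-\lambda}$ fraction of the operands requires $M\rho^2=\Omega(\lambda\ell)$, for $\ln\ell\le\lambda\le2\ell$. The bound holds for any later layers, loss, training time, and ensembling or rounding rule. A two-layer network trained by gradient descent attains it at every width above order $\ell\log\ell$. With bounded growth, therefore, vanishing error takes nearly linearly many neurons, while zero error takes quadratically many. We also show that the ensemble complexity at infinite width is $\Theta(\ell\log\ell)$.

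## 1 Introduction

A network that executes an algorithm should be correct on all of its exponentially many inputs. Back de Luca et al. (2025) obtained such a guarantee from very little data. They describe one iteration of an algorithm by local templates, train on one orthonormal vector per template, and prove that the Neural Tangent Kernel (NTK) predictor handles the resulting combinations correctly. Their networks are infinitely wide, and their experiments use 50,000 neurons per ensemble member to permute at most 30 bits. Since one iteration needs only $O(\ell)$ gates, one might hope that a sharper analysis would bring the total close to $O(\ell)$ neurons.

We prove that this is impossible in the NTK regime, and determine how far training must leave that regime to use fewer neurons. The obstacle is that half of the first-layer weights never affect a training example. They take effect when templates are combined at test time. By choosing which templates to combine, an operand can make these weights cancel the signal of another template.

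**Contributions.** Our results cover the permutation, addition and multiplication programs of Back de Luca et al.

1. **A lower bound for arbitrary later layers.** Error rate $e^{-\lambda}$ requires $M\rho^2=\Omega(\lambda\ell)$, and exactness requires $M\rho^2=\Omega(\ell^2)$. The proof concerns finite networks as actually trained and uses no kernel approximation.
2. **A matching construction.** Gradient descent attains this trade-off up to a constant factor, simultaneously in width, growth and error rate.
3. **Optimal ensemble complexity.** At infinite width, $\Omega(\ell\log\ell)$ networks are necessary. After padding the training set by a constant factor, $O(\ell\log\ell)$ suffice, improving on $O(\ell^2)$.

## 2 Literature review

The closest work is Back de Luca et al. (2025), which builds on the NTK theory of Jacot et al. (2018) and Lee et al. (2019). Fetrat Qharabagh et al. (2026) extend it to graph algorithms, again with infinite width and an ensemble quadratic in the number of templates. Both give sufficient conditions only. György et al. (2025) argue for exact learning as a goal distinct from small average error. Papazov et al. (2026) extract provably correct controllers from models trained on execution traces. We know of no earlier lower bound on width or weight growth for template training.

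That an inactive ReLU stays inactive on orthogonal data is a known feature of the dynamics (Boursier et al., 2022). That untrained initial weights can be exploited is also known. Melamed et al. (2023) use them to construct adversarial perturbations orthogonal to the span of the training data, and Wang et al. (2022) attack networks in the lazy regime. Those results concern two-layer networks and real-valued perturbations. Here the training data span the input space, the failing input must be a legal operand, and the later layers are unrestricted.

Bubeck and Sellke (2021) show that robust interpolation of noisy data requires many parameters. Our labels are noiseless and have small exact representations, so our bound must come from training. Its strategy, making different correct answers indistinguishable, is related to the lower bound of Schmidt et al. (2018) for robust generalization and to symmetrization for arbitrarily varying channels (Csiszár and Narayan, 1988).

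## 3 Notation and preliminaries

We write $[n]=\{1,\dots,n\}$ and $\sigma(y)=\max(y,0)$. The $j$-th column of $W$ is $W_j$, and $\mathrm{TV}$ is total variation distance. A *half-normal* variable is the absolute value of a standard Gaussian. Positive constants $c,C$ may change between lines. Statements about the three tasks are for sufficiently large $\ell$.

**Templates.** A program has $k'$ templates whose labels are the columns of $Y\in\{0,1\}^{k\times k'}$. The training set is $\{(\mathbf e_j,Y_j):j\in[k']\}$. For gradient descent from Gaussian initialization, other orthonormal bases are equivalent by rotation invariance. The MSE loss of a network $F$ is
$$\mathcal L=\frac1{2k'}\sum_j\|F(\mathbf e_j)-Y_j\|^2 .$$

A state that matches the templates in $S\subseteq[k']$ is represented by $\mathbf x=\mathbf 1_S$. The network receives $\hat{\mathbf x}=\mathbf x/\|\mathbf x\|$, or $\mathbf 0$ if $S$ is empty. The next state is $f(\mathbf x)=\bigvee_{j\in S}Y_j$.

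The *three tasks* are the permutation, addition and multiplication programs in Appendix B of Back de Luca et al. (2025). Each has $k,k'=\Theta(\ell)$, has $O(1)$ ones in every row of $Y$, runs for $O(\ell^2)$ iterations, and has at most $4^\ell$ choices of operands.

The *error rate* $\mathrm{err}$ is the fraction of these choices for which the model disagrees with $f$ on some state of the execution. The model is *exact* if $\mathrm{err}=0$. This is equivalent to $\mathrm{err}\le e^{-2\ell}$.

**Models.** A model is a map
$$\mathbf x\mapsto\Phi(W\mathbf x,\|\mathbf x\|)\in\{0,1\}^k,\qquad W\in\mathbb R^{M\times k'}.$$
The *head* $\Phi$ is any measurable function. It includes the normalization, the activation, all later layers and the rounding. For an ensemble of $N$ networks of width $n_h$, we stack the first layers, so $M=Nn_h$.

The initial matrix $W^0$ has independent standard Gaussian entries, with any scale factor absorbed into $\Phi$. For $\rho\ge1$, the trained model has *growth at most $\rho$* if $\|W\|_F^2\le\rho^2Mk'$. In the NTK regime the growth is $1+o(1)$.

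## 4 Dormant weights and free cubes

This section isolates the two properties used by the lower bound. One concerns training and the other concerns the task.

**Local data.** A training set is *$s$-local* if the input coordinates are partitioned into groups of size at most $s$, and every training input is nonnegative and supported on one group. The template set is $1$-local. The definition also allows arbitrarily many correlated examples within each group, with arbitrary labels.

**Blind training.** An entry $(r,j)$ is *dormant* if row $r$ of $W^0$ is negative on the whole group of $j$. Let $V$ be $W^0$ with its dormant entries replaced by zero. Almost surely $V$ determines the dormant set. Given $V$, the dormant entries are negatives of independent half-normals.

A training procedure is *blind* if $W-W^0$ and $\Phi$ are measurable functions of $V$ and of a random seed $\xi$ independent of $W^0$.

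**Lemma 4.1.** *Consider a model that sees its input only through a bias-free ReLU layer and is trained on $s$-local data with any loss on its outputs. Suppose the optimizer computes its updates from past and present gradients, and does not move a coordinate whose gradients have all been zero. Then training is blind.*

*Proof.* Put the other initial parameters and all sampling randomness in $\xi$. Suppose the dormant entries have not yet moved. On any training input, each of them either multiplies zero or enters a strictly negative preactivation. Its own gradient therefore vanishes, and its magnitude affects no output and no other gradient. Induction on the steps gives the claim. ∎

The lemma covers gradient descent, SGD, momentum and Adam. Decoupled weight decay multiplies the dormant entries by a known factor $\alpha>0$, and our bounds then apply to $W/\alpha$.

**Free cubes.** Let $J$ be a set of $L$ coordinates from distinct groups, and let $\mathbf x_0$ vanish on $J$. The set
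$$\mathcal C=\{\mathbf x_0+\mathbf z:\mathbf z\in\{0,1\}^J\}$$
is a *free cube of dimension $L$* if $f$ is injective on it. We write $\mathrm{err}_{\mathcal C}$ for the fraction of $\mathcal C$ on which the model differs from $f$.

### 4.1 Algorithmic example: binary addition

Let $L=\lceil\ell/2\rceil$. At least half of all second summands have $L$ or more zero bits. Fix one, select its first $L$ zero positions, and fix the first summand outside them. Setting a selected bit of the first summand switches on one template, and that template alone determines the corresponding bit of the next state. The resulting initial states form a free cube.

For multiplication, vary multiplier bits $2,\dots,L+1$, each of which is preserved by its own template in the first iteration. For permutation, vary the first $L$ bits.

**Remark 4.1.** In each of the three tasks, at least half of the initial states are partitioned into free cubes of dimension $\lceil\ell/2\rceil$.

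## 5 The cost of exactness Part I: lower bound

We begin with a statement that applies to any program.

**Theorem 5.1 (Errors on a free cube).** *There is a constant $C$, depending only on $s$, with the following property. For every blind procedure, every free cube $\mathcal C$ of dimension $L$, every $B\ge Mk'$ and every integer $1\le q\le L/8$,*
$$\mathbb P\Big\{\|W\|_F^2\le B\ \text{ and }\ \mathrm{err}_{\mathcal C}\le2^{-q-2}e^{-CB/L^2}\Big\}\le\frac2q+C\sqrt{\frac B{L^3}} .$$

*Proof outline.* Split $J$ into three parts. In the first, choose $q$ columns of norm $O(\sqrt{B/L})$ and switch on one of them, say $W_i$. The head must identify $i$.

In the second part, switch on each column with a probability that depends slightly on its dormant entries. A bias of order $\theta=\sqrt{B/L^3}$ is enough to cancel $W_i$ in expectation. A transport inequality shows that the remaining discrepancy has norm $O(\theta\sqrt L)$, whatever the dimension $M$.

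The dormant entries of the third part add independent noise of order $\sqrt L$ to every neuron, which hides this discrepancy. The $q$ laws of $W\mathbf x$ are thus within $O(\theta)$ of one another. Finally, the biased input is close enough to uniform to force an error rate of order $2^{-q}e^{-L\theta^2}$. Appendix B gives the full proof. ∎

Combining this with Remark 4.1 gives our main result.

**Theorem 5.2 (Width–growth trade-off).** *Consider a blind procedure for any of the three tasks, and let $\rho\ge1$.*

1. *The probability that the model is exact and has growth at most $\rho$ is at most $C\rho\sqrt M/\ell$.*
2. *Fix $\delta\in(0,1)$ and let $\ln\ell\le\lambda\le2\ell$. If, with probability at least $\delta$, the growth is at most $\rho$ and $\mathrm{err}\le e^{-\lambda}$, then*
$$M\rho^2\ge c_\delta\,\lambda\ell .$$

In the NTK regime, exactness therefore needs $\Omega(\ell^2)$ neurons and $\Omega(\ell^3)$ weights, however these are divided among ensemble members. With $O(\ell\log\ell)$ neurons, the weights must grow by a factor $\Omega(\sqrt{\ell/\log\ell})$.

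For the original training procedure, we can bound the growth in terms of the training time. We define gradient flow with the convention that a first-layer entry stays at zero once it reaches zero.

**Corollary 5.3.** *Train $N$ bias-free two-layer ReLU networks of width $n_h$, in the NTK parametrization, by gradient flow on $\mathcal L$ until time $\tau k'^2$. For each of the three tasks and every rule for combining their outputs, the ensemble is exact with probability at most $C\sqrt{N(n_h+\tau\ell)}/\ell$.*

At infinite width, the training residual contracts by a factor $e^{-(1-1/(2\pi))\tau}$ or better, so $\tau=O(\log\ell)$ gives any inverse-polynomial accuracy. By the corollary, a single network needs width $\Omega(\ell^2)$ for all $\tau=o(\ell)$.

## 6 The cost of exactness Part II: matching guarantees

The dependence on $M$, $\rho$ and $\lambda$ in Theorem 5.2 cannot be improved.

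**Theorem 6.1 (Matching construction).** *For each of the three tasks, let $M\ge C\ell\ln\ell$ and $\ln\ell\le\lambda\le2\ell$. There are a two-layer ReLU network with $M$ neurons and a fixed output layer, a step size, and a rounding threshold depending on $\|\mathbf x\|$, such that one gradient step on $\mathcal L$ gives*
$$\|W-W^0\|_F^2\le C\lambda\ell^2\qquad\text{and}\qquad\mathrm{err}\le e^{-\lambda}$$
*with probability at least $1-C/\ell$. For $\lambda=2\ell$ the model is exact, both bounds persist at all later steps, and the loss converges to zero.*

This procedure is blind, and with high probability it satisfies $M\rho^2=O(M+\lambda\ell)$. The proof is in Appendix C.

**Remark 6.1.** For $M\ge C\ell\ln\ell$, the least growth at which blind training can be exact with constant probability is $\Theta(\max\{1,\ell/\sqrt M\})$. With growth bounded by a large constant, error rate $1/\ell$ takes $\Theta(\ell\log\ell)$ neurons, and error rate zero takes $\Theta(\ell^2)$.

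We finish with the original infinite-width model. Here $N$ independent networks are trained to convergence, their outputs are averaged, and a bit is set when its average is positive. Bits that no template writes are set to zero directly.

Let $\nu$ be the largest row sum of $Y$, and let $b$ bound the number of templates that a state matches. Adding never-matched templates with zero labels, a device of Back de Luca et al., ensures $k'\ge(\nu+1)b$ while keeping $k'=\Theta(\ell)$.

**Theorem 6.2 (Ensemble complexity).** *Consider any of the three tasks, padded or not, with $k'=\Theta(\ell)$. If $N\le c\ell\ln\ell$, the ensemble is exact with probability $o(1)$. If $k'\ge(\nu+1)b$ and $N\ge C\ell\ln\ell$, it is exact with probability at least $1-1/\ell$.*

The improvement over $O(\ell^2)$ comes from grouping states by their number $n$ of matches. Their squared margin grows linearly in $n$, which pays for a union bound over $k'^n$ states. Appendix D contains the proof.

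## 7 Limitations and future work

The lower bound uses three features of the original framework: independent Gaussian initialization, a bias-free ReLU first layer through which all information passes, and nonnegative local training inputs. It does not cover skip connections from the input, mirrored initialization, or training on complete states. It also counts an incorrect intermediate state as an error, even if later iterations would repair it. For permutation, which takes one iteration, this distinction disappears.

Our matching construction has a fixed block-diagonal output layer. It remains open whether a trained Gaussian output layer attains the same trade-off. It would also be useful to know how many nonlocal examples are needed to remove the quadratic cost.

# Appendix

## A Useful results

We use three standard inequalities.

- **Chernoff's bound.** A sum of independent indicators with mean at least $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.
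- **Gaussian concentration.** A $\Lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $a$ with probability at most $e^{-a^2/(2\Lambda^2)}$.
- **Talagrand's inequality (1996).** If $P$ is the standard Gaussian law on $\mathbb R^d$, any law $Q$ can be coupled with $P$ at expected squared distance at most $2\,\mathrm{KL}(Q\|P)$.

The constants in the next two lemmas do not depend on the dimension.

**Lemma A.1 (Shifting a mean by reweighting).** *Let $\mathbf g\in\mathbb R^d$ have independent half-normal coordinates and law $P$. Let $0\le\theta\le1$ and $\|\boldsymbol\delta\|\le\theta/8$. There is a function $\phi$ with $|\phi|\le\theta$ and $\mathbb E\phi(\mathbf g)=0$, and a coupling of $\mathbf a\sim P$ with $\mathbf a'\sim(1+\phi)P$, such that*
$$\mathbb E(\mathbf a'-\mathbf a)=\boldsymbol\delta,\qquad\mathbb E\|\mathbf a'-\mathbf a\|^2\le2\theta^2 .$$

*Proof.* We may assume $\boldsymbol\delta\ne\mathbf 0$. Put $\bar{\mathbf g}=\mathbf g-\mathbb E\mathbf g$. Each coordinate has variance $v=1-2/\pi$ and fourth moment $3-4/\pi-12/\pi^2<4v^2$. For a unit vector $\mathbf u$, the variable $X=\mathbf u^\top\bar{\mathbf g}$ thus has $\mathbb EX^2=v$ and $\mathbb EX^4\le4v^2$. Hölder's inequality gives
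$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac{\sqrt v}2>0.3 .$$

The convex set $\{\mathbb E[\psi(\mathbf g)\bar{\mathbf g}]:|\psi|\le1\}$ has support function $\mathbf u\mapsto\mathbb E|\mathbf u^\top\bar{\mathbf g}|$. It therefore contains the open ball of radius $0.3$. Choose $\psi$ representing $\boldsymbol\delta/(4\|\boldsymbol\delta\|)$, and set $\phi=4\|\boldsymbol\delta\|(\psi-\mathbb E\psi)$. Then $|\phi|\le\theta$, $\mathbb E\phi=0$ and $\mathbb E[\phi(\mathbf g)\mathbf g]=\boldsymbol\delta$. So every coupling has the required mean difference.

Reweight the standard Gaussian law by $1+\phi(|\mathbf y|)$, with absolute values taken coordinatewise. The relative entropy is $\mathbb E[(1+\phi)\ln(1+\phi)]\le\mathbb E\phi^2\le\theta^2$. Apply Talagrand's inequality and take absolute values of both coupled vectors. This does not increase their distance. ∎

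**Lemma A.2 (Smoothing).** *Let $\mathbf Z\in\mathbb R^M$ have independent coordinates, each a sum of at least $d\ge3$ independent half-normals. For every $\boldsymbol\eta\in\mathbb R^M$,*
$$\mathrm{TV}(\mathbf Z,\mathbf Z+\boldsymbol\eta)\le C\|\boldsymbol\eta\|/\sqrt d .$$

*Proof.* A sum of three half-normals has density
$$p(y)=c\,y^2\int e^{-y^2\|\mathbf a\|^2/2}\,d\mathbf a\qquad(y>0).$$
The integral is over the probability simplex in $\mathbb R^3$, on which $1/3\le\|\mathbf a\|^2\le1$. Extended by zero, $p$ is continuously differentiable on $\mathbb R$. For $y>0$ we have $|p'/p|\le2/y+y$ and $p(y)\le Cy^2e^{-y^2/6}$. Hence the score $p'/p$ has mean zero and finite variance $\mathcal I$.

Let $\pi$ be a product of copies of $p$. Integrating along a shift $\mathbf v$ and applying Cauchy–Schwarz to the independent scores gives
$$\|\pi(\cdot-\mathbf v)-\pi\|_1\le\|\mathbf v^\top\nabla\pi\|_1\le\sqrt{\mathcal I}\,\|\mathbf v\| .$$
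Each $Z_r$ contains $m=\lfloor d/3\rfloor$ disjoint triples of summands. Shift the sum of each triple by $\eta_r/m$. This shifts $\mathbf Z$ by $\boldsymbol\eta$ and has $\|\mathbf v\|^2=\|\boldsymbol\eta\|^2/m$. Summing the triples and the remaining terms cannot increase total variation. ∎

## B Proofs of the lower bounds

### B.1 Proof of Theorem 5.1

Put $p=2^{-s}$ and $\gamma=\sqrt{B/L^3}$. By enlarging $C$, we may assume that $\gamma$ is below a small constant depending on $s$. Since $B\ge Mk'\ge ML$, we have
$$1\le M\le\gamma^2L^2. \tag{1}$$
In particular $L$ is large. Let $t=\lfloor L/3\rfloor\ge L/4\ge2q$. Split $J$ into $J_1,J_2,J_3$ with $|J_2|=|J_3|=t$ and $|J_1|\ge t$. Set
$$R=\sqrt{2B/t},\qquad\theta=\frac{32R}{pt}.$$
Then $\theta\le C\gamma\le1$ and $t\theta^2\le CB/L^2$.

**Step 1: conditioning.** Let $\mathcal F$ be generated by $V$, $\xi$ and the dormant entries outside the columns $J_2\cup J_3$. By blindness, $\mathcal F$ determines $\Phi$ and every column of $W$ outside $J_2\cup J_3$. For $j\in J_2\cup J_3$ we have
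$$W_j=\mathbf v_j-\mathbf g_j ,$$
where $\mathbf v_j$ is determined by $\mathcal F$. Given $\mathcal F$, the vectors $\mathbf g_j$ are independent. Each has independent half-normal coordinates on the set $D_j$ of rows dormant in column $j$, and is zero elsewhere.

Let $d_r$ count the dormant entries of row $r$ in $J_2$. Let $\mathcal A\in\mathcal F$ be the event that

- at least $q$ columns in $J_1$ have norm at most $R$, and
- $d_r\ge pt/2$ for every $r$.

If $\|W\|_F^2\le B$, at most $t/2$ columns have norm above $R$, so the first condition holds. The coordinates of $J$ lie in distinct groups, so their entries are dormant independently, each with probability at least $p$. By Chernoff's bound,
$$\mathbb P\big(\{\|W\|_F^2\le B\}\setminus\mathcal A\big)\le Me^{-pt/8}. \tag{2}$$
Until the last step, fix an outcome of $\mathcal F$ in $\mathcal A$. Let $I\subseteq J_1$ consist of the first $q$ columns of norm at most $R$.

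**Step 2: an input that cancels one column.** Fix $i\in I$. For $j\in J_2$, let $\boldsymbol\delta_j$ have $r$-th coordinate $2W_{ri}/d_r$ if $r\in D_j$, and zero otherwise. Then
$$\frac12\sum_{j\in J_2}\boldsymbol\delta_j=W_i,\qquad\|\boldsymbol\delta_j\|\le\frac{4R}{pt}=\frac\theta8. \tag{3}$$
Apply Lemma A.1 on the coordinates $D_j$ to obtain $\phi_j$ and a coupling $(\mathbf a_j,\mathbf a'_j)$.

Draw $W$ from its conditional law. Then draw $\mathbf x=\mathbf x_0+\mathbf z$, with the bits of $\mathbf z$ independent given $W$, as follows.

- On $I$, set $z_i=1$ and all other bits to zero.
- For $j\in J_2$, set $z_j=1$ with probability $(1+\phi_j(\mathbf g_j))/2$.
- Use fair coins on the rest of $J$.

Let $\mathbf z'$ be the restriction of $\mathbf z$ to $J\setminus I$, and let $P_i$ be the law of $(\mathbf z',W\mathbf x)$.

Since $\mathbb E\phi_j=0$, the vector $\mathbf z'$ is uniform. Given $\mathbf z'$, the $\mathbf g_j$ remain independent. By Bayes' rule, $\mathbf g_j$ has the law of $\mathbf a'_j$ if $j\in J_2$ and $z_j=1$. It keeps its original law if $j\in J_3$.

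**Step 3: the laws $P_i$ are close.** Take a uniform $\mathbf z'$, the pairs $(\mathbf a_j,\mathbf a'_j)_{j\in J_2}$ and the vectors $(\mathbf g_j)_{j\in J_3}$, all independent. Define
$$\mathbf U=W\mathbf x_0+\sum_{j\in J_1\setminus I}z_jW_j+\sum_{j\in J_2\cup J_3}z_j\mathbf v_j-\sum_{j\in J_2}z_j\mathbf a_j ,$$
$$\mathbf Z=\sum_{j\in J_3}z_j\mathbf g_j,\qquad\boldsymbol\eta=\sum_{j\in J_2}z_j(\mathbf a'_j-\mathbf a_j)-W_i .$$
By Step 2, $P_i$ is the law of $(\mathbf z',\mathbf U-\mathbf Z-\boldsymbol\eta)$. The law $P_*$ of $(\mathbf z',\mathbf U-\mathbf Z)$ does not depend on $i$.

By (3), $\boldsymbol\eta$ is a sum of independent vectors minus its mean. Therefore
$$\mathbb E\|\boldsymbol\eta\|^2\le\sum_{j\in J_2}\tfrac12\,\mathbb E\|\mathbf a'_j-\mathbf a_j\|^2\le t\theta^2 .$$

Let $\beta$ be the probability, over the fair coins on $J_3$, that some row has fewer than $pt/4$ dormant entries among the columns $j\in J_3$ with $z_j=1$. Outside this event, condition on $\mathbf z'$ and on the pairs, which fixes $\mathbf U$ and $\boldsymbol\eta$, and apply Lemma A.2 to $\mathbf Z$. Averaging gives
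$$\mathrm{TV}(P_i,P_*)\le\beta+\frac{C\,\mathbb E\|\boldsymbol\eta\|}{\sqrt{pt}}\le\beta+C\theta. \tag{4}$$

**Step 4: the head cannot identify $i$.** We have $\|\mathbf x\|^2=\|\mathbf x_0\|^2+1+\|\mathbf z'\|^2$ for every $i$. So the model's output is a function of $(\mathbf z',W\mathbf x)$ that does not depend on $i$.

Let $O_i$ be the set of such pairs on which this output equals $f(\mathbf x_0+\mathbf e_i+\mathbf z')$. These $q$ sets are disjoint, because $f$ is injective on $\mathcal C$. Choose $i$ with $P_*(O_i)\le1/q$. By (4), in the experiment of Step 2 for this $i$,
$$\mathbb P\{\text{the model is correct on }\mathbf x\}\le1/q+\beta+C\theta. \tag{5}$$

**Step 5: returning to uniform inputs.** Given $W$, the law $Q$ of $\mathbf z$ satisfies
$$2^L\sum_{\mathbf z}Q(\mathbf z)^2=2^q\prod_{j\in J_2}\big(1+\phi_j(\mathbf g_j)^2\big)\le2^qe^{t\theta^2}.$$
By Cauchy–Schwarz, the $Q$-probability of an error is at most $(2^qe^{t\theta^2}\mathrm{err}_{\mathcal C})^{1/2}$. Thus every $W$ with $\mathrm{err}_{\mathcal C}\le2^{-q-2}e^{-t\theta^2}$ gives a correct output with $Q$-probability at least $1/2$. The experiment did not alter the law of $W$, so (5) implies that on $\mathcal A$,
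$$\mathbb P\big\{\mathrm{err}_{\mathcal C}\le2^{-q-2}e^{-t\theta^2}\,\big|\,\mathcal F\big\}\le2/q+2\beta+C\theta .$$

Now average over $\mathcal F$ and add (2). Each entry in the columns $J_3$ is both dormant and selected with probability at least $p/2$, independently along a row. Hence $\mathbb E\beta\le Me^{-pt/16}$. By (1),
$$Me^{-pt/16}\le\gamma^2L^2e^{-pL/64}\le C\gamma .$$
The total is at most $2/q+C\gamma$. Since $t\theta^2\le CB/L^2$, the theorem follows. ∎

### B.2 Proof of Theorem 5.2

Use the cubes of Remark 4.1, with $L=\lceil\ell/2\rceil$ and $B=\rho^2Mk'$. Part 1 is Theorem 5.1 with $q=\lfloor L/8\rfloor$, since $k'=\Theta(\ell)$.

For part 2, note that $\mathrm{err}\le e^{-\lambda}$ forces the average of $\mathrm{err}_{\mathcal C}$ over the cubes to be at most $2e^{-\lambda}$. At least half of the cubes then have $\mathrm{err}_{\mathcal C}\le4e^{-\lambda}$. By averaging, some fixed cube satisfies
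$$\mathbb P\{\|W\|_F^2\le B,\ \mathrm{err}_{\mathcal C}\le4e^{-\lambda}\}\ge\delta/2 .$$
Apply Theorem 5.1 with $q=\lceil8/\delta\rceil$. Either $C\sqrt{B/L^3}\ge\delta/4$, or $4e^{-\lambda}>2^{-q-2}e^{-CB/L^2}$. Since $\ln\ell\le\lambda\le2\ell$, both cases give $B\ge c_\delta\lambda\ell^2$ for large $\ell$. Divide by $k'$. ∎

### B.3 Proof of Corollary 5.3

The flow is a smooth differential equation between the finitely many times at which a first-layer entry reaches zero. It never reads or moves the negative entries, so it is blind.

Let $\omega$ be the trainable first-layer matrix of one network $F$. In the NTK parametrization, its initial entries are standard Gaussian. Since $F$ is positively homogeneous of degree one in $\omega$,
$$\frac d{dt}\|\omega\|_F^2=\frac2{k'}\sum_j\big\langle F(\mathbf e_j),\,Y_j-F(\mathbf e_j)\big\rangle\le\frac{\|Y\|_F^2}{2k'}\le C .$$
By Gaussian concentration, $\|W^0\|_F^2\le4Mk'$ except with probability $e^{-Mk'/2}$. On this event $\|W\|_F^2\le4Nn_hk'+CN\tau k'^2$. Apply Theorem 5.2(1) with $M\rho^2=N(4n_h+C\tau k')$. The exceptional probability is absorbed into the constant. ∎

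## C Proof of the matching construction

**The network.** Let $h=\lfloor M/(2k)\rfloor$. Give each output bit $i$ its own set $R_i$ of $2h$ neurons, half with sign $\varepsilon_r=1$ and half with $\varepsilon_r=-1$. Leftover neurons are unused. With $\mathbf w_r$ the $r$-th row of $W$, put
$$G_i(\mathbf x)=\sum_{r\in R_i}\varepsilon_r\,\sigma(\mathbf w_r^\top\mathbf x),\qquad F_i=G_i/A .$$
A superscript $0$ marks values at initialization. For a large constant $C_1$, define $u>0$ and $A$ by
$$hu^2=C_1\lambda k',\qquad A=\max\{8hu,\ 2^{14}k'\sqrt h\}.$$
When $\lambda=2\ell$, a large enough $C_1$ gives $A=8hu$. The step size is $4uAk'$. Bit $i$ is set when $G_i(\mathbf x)>hu/16$, that is, when $F_i(\hat{\mathbf x})>hu/(16A\|\mathbf x\|)$.

**Initialization.** With probability $1-O(1/\ell)$, the following two properties hold.

- For every $i$ and $j$, each half of $R_i$ has at least $h/4$ positive entries in column $j$. This follows from Chernoff's bound, since $h$ is at least a large multiple of $\ln\ell$.
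- For every $i$, $\sum_j|G_i^0(\mathbf e_j)|\le4k'\sqrt h$. This sum has mean at most $k'\sqrt h$ and is $\sqrt{2hk'}$-Lipschitz in $W^0$, so Gaussian concentration applies.

Assume both. The second gives $\sum_j|F_i^0(\mathbf e_j)|\le2^{-12}$.

**Training.** Write $\zeta_{ij}=Y_{ij}-F_i(\mathbf e_j)$. A step adds $4u\varepsilon_r\zeta_{ij}$ to each positive entry $W_{rj}$ with $r\in R_i$.

If $A=8hu$, this moves $F_i(\mathbf e_j)$ toward $Y_{ij}$ by at most $|\zeta_{ij}|$, so the residual never changes sign. The positive entries with $\varepsilon_r\zeta_{ij}>0$ stay positive, and together they move $F_i(\mathbf e_j)$ by at least $|\zeta_{ij}|/8$. The residual therefore shrinks to at most $7/8$ of its size at each step.

Let $\Delta=W-W^0$, taken after one step in general, or after any positive number of steps when $\lambda=2\ell$. In both cases $|\Delta_{rj}|\le32u|\zeta^0_{ij}|$ for $r\in R_i$. Hence
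$$\|\Delta\|_F^2\le2h(32u)^2\sum_{i,j}(\zeta^0_{ij})^2\le C\lambda\ell^2 .$$
Moreover, for every $i$:

- **(a)** If $Y_{ij}=1$, then $\varepsilon_r\Delta_{rj}\ge0$ for all $r\in R_i$. Also $\Delta_{rj}\ge u$ on the set $P_{ij}=\{r\in R_i:\varepsilon_r=1,\ W^0_{rj}>0\}$.
- **(b)** $\sum_{j:Y_{ij}=0}\max_{r\in R_i}|\Delta_{rj}|\le32u\cdot2^{-12}=u/128$.

**One state and one output bit.** Fix $\mathbf x=\mathbf 1_S$ and $i$. By (b), the columns with $Y_{ij}=0$ change $G_i(\mathbf x)$ by at most $hu/64$. If $f(\mathbf x)_i=0$, this gives
$$G_i(\mathbf x)\le G_i^0(\mathbf x)+hu/64. \tag{6}$$

If $f(\mathbf x)_i=1$, fix $j\in S$ with $Y_{ij}=1$. The function $\psi(y)=\sigma(y+u)-\sigma(y)$ is nonnegative, nondecreasing and $1$-Lipschitz, and it equals $u$ for $y\ge0$. Using (a), monotonicity, and $W^0_{rj}>0$ on $P_{ij}$, we get
$$G_i(\mathbf x)\ge G_i^0(\mathbf x)-hu/64+H,\qquad H=\sum_{r\in P_{ij}}\psi\big((\mathbf w_r^0)^\top(\mathbf x-\mathbf e_j)\big). \tag{7}$$

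The variable $G_i^0(\mathbf x)$ has mean zero and is $\sqrt{2hk'}$-Lipschitz in $W^0$. Given only column $j$ of $W^0$, with $|P_{ij}|\ge h/4$, the variable $H$ has mean at least $hu/8$ and is $\sqrt{hk'}$-Lipschitz in the other columns.

Call $(\mathbf x,i)$ *bad* if $|G_i^0(\mathbf x)|>hu/64$, or if $f(\mathbf x)_i=1$, $|P_{ij}|\ge h/4$ and $H<7hu/64$. This event depends only on $W^0$. Its unconditional probability is at most $3e^{-chu^2/k'}=3e^{-cC_1\lambda}$.

If the pair is not bad, the right side of (6) is at most $2hu/64$ and that of (7) is at least $5hu/64$. The threshold $4hu/64$ then gives the correct bit.

**All operands.** One execution involves $O(\ell^3)$ pairs $(\mathbf x,i)$. Since $\lambda\ge\ln\ell$, for large $C_1$ the expected fraction of operands that meet a bad pair is at most $e^{-2\lambda}$. By Markov's inequality, this fraction exceeds $e^{-\lambda}$ with probability at most $1/\ell$. This proves Theorem 6.1. ∎

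## D Proof of the ensemble complexity bound

For unit vectors with inner product $t$, the NTK and the initial covariance in Back de Luca et al. (2025) are $\Theta=\kappa(t)/(2\pi k')$ and $\mathcal K=\kappa_0(t)/(2\pi k')$, where
$$\kappa(t)=\pi t+2t\arcsin t+\sqrt{1-t^2},\qquad\kappa_0(t)=\tfrac\pi2t+t\arcsin t+\sqrt{1-t^2}.$$

We use Theorem 2.2 of Lee et al. (2019) in the following form. Let $\mathcal X$ be the training inputs, and put $\mathbf w=\Theta(\mathcal X,\mathcal X)^{-1}\Theta(\mathcal X,\hat{\mathbf x})$. At infinite width and after training to convergence, the output coordinates at $\hat{\mathbf x}$ are independent Gaussians with mean vector $\boldsymbol\mu=Y\mathbf w$ and common variance
$$\Sigma=\mathcal K(\hat{\mathbf x},\hat{\mathbf x})-2\mathbf w^\top\mathcal K(\mathcal X,\hat{\mathbf x})+\mathbf w^\top\mathcal K(\mathcal X,\mathcal X)\mathbf w .$$
States with at most one match have the correct mean and zero variance. So let $n=|S|\ge2$.

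**The mean.** The vector $\mathbf w$ solves
$$\big((2\pi-1)I+\mathbf 1\mathbf 1^\top\big)\mathbf w=\mathbf 1+\big(\kappa(n^{-1/2})-1\big)\mathbf 1_S .$$
Its solution is $\mathbf w=\alpha_n\mathbf 1_S-\beta_n\mathbf 1$, where
$$\alpha_n=\frac{\kappa(n^{-1/2})-1}{2\pi-1},\qquad\beta_n=\frac{n\alpha_n-1}{k'+2\pi-1}.$$
On $[0,1]$ we have $\pi t+t^2\le\kappa(t)-1\le2\pi t$. Since $\pi\sqrt2>2\pi-2$, it follows that
$$\alpha_n\le\frac2{\sqrt n},\qquad\frac{c\sqrt n}{k'}\le\beta_n\le\frac{n\alpha_n}{k'}.$$

Consider a bit $i$ that some template writes. If $f(\mathbf x)_i=0$, then $-\nu\beta_n\le\mu_i\le-\beta_n$. If $f(\mathbf x)_i=1$ and $k'\ge(\nu+1)b$, then $\mu_i\ge\alpha_n-\nu\beta_n\ge\beta_n$.

**The variance.** We have $\|\mathbf w\|\le4$ and $\mathbf 1^\top\mathbf w=1+(2\pi-1)\beta_n=O(1)$. By positive semidefiniteness,
$$\Sigma\le2\mathcal K(\hat{\mathbf x},\hat{\mathbf x})+2\mathbf w^\top\mathcal K(\mathcal X,\mathcal X)\mathbf w=\frac1{k'}+\frac{(\pi-1)\|\mathbf w\|^2+(\mathbf 1^\top\mathbf w)^2}{\pi k'}\le\frac C{k'}.$$
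Since $\kappa_0''(t)=(1-t^2)^{-1/2}$, the power series of $\kappa_0$ has nonnegative coefficients and quadratic term $t^2/2$. Every power of $t$ is a positive semidefinite kernel. Keeping only the quadratic term gives
$$\Sigma\ge\frac{\|\hat{\mathbf x}\hat{\mathbf x}^\top-\operatorname{diag}(\mathbf w)\|_F^2}{4\pi k'}\ge\frac{1-1/n}{4\pi k'}\ge\frac1{8\pi k'}.$$

**Sufficiency.** The ensemble average has variance $\Sigma/N$. Each bit of a state with $n$ matches is therefore wrong with probability at most $e^{-cNn/k'}$. For $N\ge C\ell\ln\ell$, the total failure probability is at most
$$k\sum_{n\ge2}\big(k'e^{-cN/k'}\big)^n\le1/\ell .$$

**Necessity.** In each task, choose operands whose only nonzero bits are bits $2$ and $3$ of the permuted number, the first summand or the multiplier. The initial state has $2\le n=O(1)$ matches. Among the bits that templates write, $\Omega(\ell)$ must be zero in the next state.

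The ensemble averages at these bits are independent Gaussians with means in $[-C/k',0]$ and variance at least $1/(8\pi Nk')$. With $g$ a standard Gaussian, they are all nonpositive with probability at most
$$\Big(1-\mathbb P\big\{g>C\sqrt{N/k'}\big\}\Big)^{\Omega(\ell)}.$$
If $N\le c\ell\ln\ell$ for a small enough $c$, the inner probability is at least $\ell^{-1/2}$. The ensemble is then exact with probability $e^{-\Omega(\sqrt\ell)}$. This proves Theorem 6.2. ∎
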